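# Hidden transitions and data: A short proof of the existence conditions for unknown-input observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the data-driven existence theorem of Disarò and Valcher for unknown-input observers (UIOs). The setting is theirs: a discrete-time linear time-invariant system with disturbances in both equations, a full-order observer able to reproduce the true state, and exact state/input/output data satisfying a rank assumption. We show that a matrix is the state matrix of a UIO exactly when it is Schur and reproduces every one-step state transition during which the measured signals are zero. These transitions form the kernel of the matrix appearing in the theorem, and the theorem follows by elementary linear algebra. The same observation proves their model-based existence theorem and, together with the Hautus test, the classical rank conditions.

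## I. Introduction

Estimating the state of a linear system driven by unmeasured inputs is a classical problem. When the model is known, its solvability is described by rank conditions due to Hautus [6] and, for the observer structure used here, Darouach [2]. More recently, the model has been replaced by a recorded trajectory. Turan and Ferrari-Trecate [8] constructed a UIO from data, Disarò and Valcher [3] proved that the data-driven and model-based conditions agree, and Zhang et al. [10] treated descriptor systems. In these three works the output equation used for UIO design is $y=Cx$.

Disturbances entering the output as well are allowed in [4]. The main result there, [4, Theorem 12], decides the existence of a UIO from a kernel representation of the data, under a rank assumption on the experiment. Its proof eliminates the observer state by a polynomial annihilator and translates between the five observer matrices and annihilators of the data. It also relies on a description of the data-compatible trajectories that is stated without proof. The model-based counterpart, [4, Theorem 7], uses the Completion Lemma and the predictable degree property of row-reduced matrices.

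In this paper we prove both theorems, under their original hypotheses, without these tools. The idea is to ask only which *state matrices* a UIO can have. The answer depends on a single subspace, made of the state transitions that the measurements do not reveal. The other four observer matrices then exist automatically.

Several ingredients are borrowed. Setting the measured variables to zero is standard in behavioral observer theory, where it defines the hidden behavior (see [7], [9]), and our subspace is a two-sample version of that object. The factorization of the data matrix in Section V and the change of variable in Proposition 3 appear in [8, Lemmas 7 and 9] and in [3]. The closest argument we know is that of Bharti and Pal [1, Lemma 7], for dead-beat observers: a sample that vanishes whenever a window of measurements vanishes is a linear function of that window. What we add is to apply this reasoning to $x(t+1)-Nx(t)$, for a prescribed matrix $N$, and to recognize the resulting criterion in the conditions of [4].

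Section II states the problem and Section III proves the criterion. Section IV deals with the model-based conditions. Section V proves the main theorem and does not depend on Section IV, so **the whole proof of the main theorem consists of the proofs of Proposition 3 and Theorem 6**. An example and conclusions follow in Sections VI and VII.

**Notation.** We write $(a,b,\dots)$ for the column obtained by stacking the vectors $a,b,\dots$. Matrices are real unless stated otherwise. A square matrix $N$ is *Schur* if all its eigenvalues have modulus less than one, or equivalently if $N^t\to0$. We use the following elementary fact.

**(F)** *Let $f$ and $g$ be linear maps from the same vector space into $\mathbb R^i$ and $\mathbb R^j$. Then $f=Kg$ for some matrix $K$ if and only if $\ker g\subseteq\ker f$.*

Necessity is clear. For sufficiency, the rule $g(w)\mapsto f(w)$ is well defined and linear on $\operatorname{Im}g$, and we extend it linearly to $\mathbb R^j$.

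## II. Problem formulation

The system $\Sigma$ is

$$x(t+1)=Ax(t)+Bu(t)+Ed(t),\tag{1a}$$
$$y(t)=Cx(t)+Du(t)+Fd(t),\tag{1b}$$

for $t\in\mathbb Z_+$, with state $x(t)\in\mathbb R^n$, known input $u(t)\in\mathbb R^m$, output $y(t)\in\mathbb R^p$ and unknown input $d(t)\in\mathbb R^r$. Each choice of $x(0)$ and of the sequences $u,d$ determines one solution. As in [4], $\begin{bmatrix}E\\F\end{bmatrix}$ is normalized to have rank $r$, although only Section IV uses this.

We collect the measured signals in $v\triangleq(u,y)$ and consider observers of the form

$$z(t+1)=A_{UIO}z(t)+B_{UIO}v(t),\tag{2a}$$
$$\hat x(t)=z(t)+D_{UIO}v(t),\tag{2b}$$

where $z(t)\in\mathbb R^n$, $B_{UIO}=[B^u_{UIO}\ \ B^y_{UIO}]$ and $D_{UIO}=[D^u_{UIO}\ \ D^y_{UIO}]$.

**Definition 1** ([4])**.** System (2) is an *acceptor* for $\Sigma$ if each solution of (1) admits a sequence $z$ for which (2) holds with $\hat x=x$. An acceptor is a *UIO* if the error $e\triangleq x-\hat x$ converges to zero for each solution of (1) and each $z(0)$.

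**Problem 1.** Decide, from the model or from data, whether $\Sigma$ has a UIO, and construct one if it does.

## III. Hidden transitions

The *window* of a solution of (1) at time $t$ is

$$w(t)\triangleq\big(x(t),x(t+1),u(t),u(t+1),y(t),y(t+1)\big).$$

Let $\mathcal W$ be the set of the windows $w(0)$ of all solutions. By linearity it is a subspace, and by time invariance it contains the windows at every time.

**Definition 2.** The subspace of *hidden transitions* is

$$\mathcal H\triangleq\{(a,b)\in\mathbb R^n\times\mathbb R^n:\ (a,b,0,0,0,0)\in\mathcal W\}.$$

A matrix $N\in\mathbb R^{n\times n}$ *extends* $\mathcal H$ if $b=Na$ for all $(a,b)\in\mathcal H$.

**Proposition 3.** *Let $N\in\mathbb R^{n\times n}$. Then $\Sigma$ has a UIO with $A_{UIO}=N$ if and only if $N$ is Schur and extends $\mathcal H$.*

*Proof. Only if.* Given $(a,b)\in\mathcal H$, take a solution with $x(0)=a$, $x(1)=b$ and $v(0)=v(1)=0$. Let $z$ be given by the acceptor property. Then (2b) gives $z(0)=a$ and $z(1)=b$, so (2a) gives $b=Na$. Along the zero solution of (1) we have $e(t)=-N^tz(0)$ with $z(0)$ arbitrary, so $N$ is Schur.

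*If.* On $\mathcal W$, the linear map $w(0)\mapsto x(1)-Nx(0)$ vanishes wherever the map $w(0)\mapsto(v(0),v(1))$ does. By (F), there are matrices $P,Q$ such that every solution satisfies

$$x(t+1)=Nx(t)+Pv(t)+Qv(t+1),\qquad t\in\mathbb Z_+.\tag{3}$$

Choose

$$A_{UIO}=N,\qquad B_{UIO}=P+NQ,\qquad D_{UIO}=Q.\tag{4}$$

By (3), the sequence $z_*\triangleq x-Qv$ satisfies (2a), and its output (2b) is $x$. Hence (2) is an acceptor. Any solution $z$ of (2a) with the same $v$ has error $e=z_*-z$, so $e(t)=N^te(0)\to0$. ∎

## IV. Model-based approach to the design of a UIO

Formula (4) is a bijection between the observer matrices and the triples $(N,P,Q)$, so we may state the conditions of [4] in terms of the latter. Partition $P=[P_u\ \ P_y]$ and $Q=[Q_u\ \ Q_y]$ according to $v=(u,y)$. Equations (10)–(12) of [4], with the two blocks on the left of (12) stacked vertically, become

$$\begin{aligned}
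A&=N+P_yC+Q_yCA,\\
E&=P_yF+Q_yCE,&0&=Q_yF,\\
B&=P_u+P_yD+Q_yCB,\qquad&0&=Q_u+Q_yD.
\end{aligned}\tag{5}$$

Fix $M\in\mathbb R^{(n+p-r)\times(n+p)}$ with $\ker M=\operatorname{Im}\begin{bmatrix}E\\F\end{bmatrix}$, and let $s$ be an indeterminate.

**Theorem 4** ([4, Theorem 7])**.** *These five statements are equivalent.*

*(i) $\Sigma$ has a UIO.*

*(ii) For some $T(s)=T_0+T_1s$ and some $(N,P,Q)$ with $N$ Schur,*

$$T(s)M\begin{bmatrix}sI-A&-B&0\\-C&-D&I\end{bmatrix}=\begin{bmatrix}sI-N&-P_u-sQ_u&-P_y-sQ_y\end{bmatrix}.$$

*(iii) For some $T(s)=T_0+T_1s$ and some Schur $N$,*

$$T(s)M\begin{bmatrix}sI-A\\-C\end{bmatrix}=sI-N.$$

*(iv) For some $S(s)=S_0+S_1s$ and some Schur $N$,*

$$S(s)\begin{bmatrix}sI-A&-E\\-C&-F\end{bmatrix}=\begin{bmatrix}sI-N&0\end{bmatrix}.$$

*(v) Equations (5) have a solution $(N,P,Q)$ with $N$ Schur.*

*Proof.* (i) ⇒ (v). By Proposition 3 and its proof, (3) holds for some $(N,P,Q)$ with $N$ Schur. Substitute (1) into (3) at $t=0$. Comparing the coefficients of the free vectors $x(0),d(0),d(1),u(0),u(1)$ gives the five equations (5), in that order.

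(v) ⇒ (ii). Put $S(s)=[\,I-Q_yC\ \ \ {-P_y-sQ_y}\,]$. By the second line of (5), both coefficients of $S(s)$ vanish on $\ker M$. Hence (F) gives $S(s)=(T_0+T_1s)M$. The first block of the identity in (ii) now follows from the first line of (5), and the second block from the third line. The third block holds by the definition of $S(s)$.

(ii) ⇒ (iii). Keep the first block column.

(iii) ⇒ (iv). Take $S(s)=T(s)M$.

(iv) ⇒ (i). Consider a solution with $v(0)=v(1)=0$. By (1), the sequence

$$\rho(t)\triangleq\big(x(t+1)-Ax(t)-Ed(t),\ -Cx(t)-Fd(t)\big)$$

vanishes at $t=0,1$. In (iv), replace $s$ by the shift $(\sigma f)(t)=f(t+1)$, apply both sides to $(x,d)$ and evaluate at $t=0$. This gives

$$x(1)-Nx(0)=S_0\rho(0)+S_1\rho(1)=0.$$

So $N$ extends $\mathcal H$, and Proposition 3 applies. ∎

The equivalence with the rank conditions of [2] is announced without proof in [4, Remark 8]. It too can be read from $\mathcal H$. Here, and only here, we need the *Hautus test* [5]: given real matrices $N_0$ and $J$, there is a real $L$ making $N_0+LJ$ Schur if and only if no complex vector $a\ne0$ satisfies $Ja=0$ and $N_0a=\lambda a$ with $|\lambda|\ge1$. Let $\mathcal H_{\mathbb C}$ denote the complex span of $\mathcal H$.

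**Proposition 5.** *$\Sigma$ has a UIO if and only if both of the following hold:*

- *(H1) $(a,\lambda a)\in\mathcal H_{\mathbb C}$ with $|\lambda|\ge1$ implies $a=0$;*
- *(H2) $(0,b)\in\mathcal H$ implies $b=0$.*

*These are equivalent, respectively, to*

$$\operatorname{rank}\begin{bmatrix}\lambda I-A&-E\\C&F\end{bmatrix}=n+r\quad\text{for all }\lambda\in\mathbb C,\ |\lambda|\ge1,\tag{6}$$

$$\operatorname{rank}\begin{bmatrix}CE&F\\F&0\end{bmatrix}=r+\operatorname{rank}F.\tag{7}$$

*Proof.* If a Schur matrix $N$ extends $\mathcal H$, then $b=Na$ on $\mathcal H_{\mathbb C}$, which gives (H1) and (H2).

Conversely, assume (H1) and (H2). By (H2) and (F), some matrix $N_0$ extends $\mathcal H$. Choose $J$ with

$$\ker J=\{a:(a,b)\in\mathcal H\text{ for some }b\}.$$

Every matrix $N_0+LJ$ then extends $\mathcal H$. If a complex vector $a$ satisfies $Ja=0$ and $N_0a=\lambda a$, then $(a,\lambda a)\in\mathcal H_{\mathbb C}$. So, by (H1) and the Hautus test, some $N_0+LJ$ is Schur. Proposition 3 now gives the first claim.

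By (1), $(a,b)\in\mathcal H$ if and only if there are $\delta,\delta'\in\mathbb R^r$ with

$$b=Aa+E\delta,\qquad Ca+F\delta=0,\qquad Cb+F\delta'=0.\tag{8}$$

The same equations over $\mathbb C$ describe $\mathcal H_{\mathbb C}$.

For $b=\lambda a$, the first two equations say that $(a,\delta)$ lies in the kernel of the matrix in (6), and the third then holds with $\delta'=\lambda\delta$. In this kernel, $a=0$ forces $E\delta=0$ and $F\delta=0$, hence $\delta=0$. Thus (H1) is equivalent to (6).

For $a=0$, equations (8) say that $b=E\delta$ with $(\delta,\delta')$ in the kernel of the matrix in (7). There $F\delta=0$, so $b=0$ if and only if $\delta=0$. Thus (H2) says that this kernel equals its subspace $\{0\}\times\ker F$. That subspace has dimension $r-\operatorname{rank}F$ and the matrix has $2r$ columns, so (H2) is equivalent to (7). ∎

## V. Data-driven approach to the design of a UIO

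Suppose now that the model is unknown. Let $(x_d,u_d,y_d,d_d)$ be a solution of (1) whose first three components have been recorded for $t=0,\dots,T-1$. Set

$$X_p\triangleq[x_d(0)\ \cdots\ x_d(T-2)],\qquad X_f\triangleq[x_d(1)\ \cdots\ x_d(T-1)],$$

and define $U_p,U_f,Y_p,Y_f,D_p,D_f$ in the same way from $u_d,y_d,d_d$. Let

$$\Phi_d\triangleq\begin{bmatrix}X_p\\X_f\\U_p\\U_f\\Y_p\\Y_f\end{bmatrix},\qquad \Xi\triangleq\begin{bmatrix}X_p\\U_p\\U_f\\D_p\\D_f\end{bmatrix}.$$

The hypothesis on the experiment is that of [4].

**Assumption.** $\Xi$ has full row rank.

**Theorem 6** ([4, Theorem 12])**.** *Under the Assumption, $\Sigma$ has a UIO if and only if, whenever*

$$\ker\begin{bmatrix}V_p&V_f&W_p&W_f&R_p&R_f\end{bmatrix}=\operatorname{Im}\Phi_d,\tag{9}$$

*with column blocks matching the row blocks of $\Phi_d$, one can find a matrix $\Omega$ and a Schur matrix $A^*$ satisfying*

$$\Omega\begin{bmatrix}V_p&V_f\end{bmatrix}=\begin{bmatrix}-A^*&I_n\end{bmatrix}.\tag{10}$$

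*More precisely, for any single representation (9), the Schur matrices $A^*$ for which (10) is solvable are exactly the state matrices of the UIOs of $\Sigma$.*

*Proof.* By (1), there is a fixed matrix $\Gamma$ such that every solution satisfies $w(t)=\Gamma\xi(t)$, where

$$\xi(t)\triangleq\big(x(t),u(t),u(t+1),d(t),d(t+1)\big).$$

Since $\xi(0)$ is arbitrary, $\mathcal W=\operatorname{Im}\Gamma$. Since $\Phi_d=\Gamma\Xi$ and $\Xi$ is surjective, $\operatorname{Im}\Phi_d=\mathcal W$. Therefore (9) and Definition 2 give

$$\ker\begin{bmatrix}V_p&V_f\end{bmatrix}=\mathcal H.\tag{11}$$

By (F), equation (10) is solvable for $\Omega$ if and only if $\mathcal H\subseteq\ker[-A^*\ \ I_n]$, that is, if and only if $A^*$ extends $\mathcal H$. Proposition 3 gives the second claim. The first follows because a representation (9) always exists. ∎

**Remark 7.** The design formulas of [4] are recovered as well. If (10) holds, the product of $\Omega$ with the matrix in (9) annihilates $\mathcal W$. Hence (3) holds with

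$$N=A^*,\qquad P=-\Omega[W_p\ \ R_p],\qquad Q=-\Omega[W_f\ \ R_f],$$

and (4) gives a UIO computed from the data alone. Moreover, (11) and Proposition 5 give a rank form of the test in [4, Remark 13]. Under the Assumption, a UIO exists if and only if $\operatorname{rank}V_f=n$ and $\operatorname{rank}(V_p+\lambda V_f)=n$ for all complex $\lambda$ with $|\lambda|\ge1$.

## VI. Example

The system treated numerically in [4] can be analyzed by hand.

**Example 8.** Let

$$A=\begin{bmatrix}1&1&-1\\2&1&1\\1&0&-1\end{bmatrix},\quad E=\begin{bmatrix}1\\0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&1&0\\1&-1&1\end{bmatrix},\quad F=\begin{bmatrix}1\\1\end{bmatrix}.$$

The matrices $B$ and $D$ do not affect $\mathcal H$. The second equation in (8) gives $\delta=-a_1-a_2$ and $a_3=2a_2$. The first then gives $b=(-2a_2,\ 2a_1+3a_2,\ -3a_2)$. The third is solvable exactly when $b_3=2b_2$, that is, when $4a_1=-9a_2$. So $\mathcal H$ is spanned by the single transition $(\bar a,\bar b)$, where

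$$\bar a=(-9,4,8),\qquad \bar b=(-8,-6,-12).$$

By Proposition 3, the possible matrices $A_{UIO}$ are exactly the Schur matrices that send $\bar a$ to $\bar b$. For instance, $c=\frac1{43}(-3,4,0)$ satisfies $c^\top\bar a=1$ and $c^\top\bar b=0$. Hence $N=\bar b\,c^\top$ extends $\mathcal H$ and $N^2=0$. The corresponding UIO has zero error for all $t\ge2$.

## VII. Conclusions

The state matrices of the UIOs (2) for system (1) are the Schur matrices that extend its hidden transitions. These transitions are described by (8) when the model is known, and by $\ker[V_p\ \ V_f]$ when exact data satisfying the Assumption are available. Both existence theorems of [4] follow, with no polynomial elimination, Completion Lemma or degree estimate, and no appeal to a description of the data-compatible trajectories.

## References

Statement numbers refer to the arXiv versions, where these are listed.

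[1] A. Bharti and D. Pal. Data-driven design of deadbeat observers for higher-order LTI systems. arXiv:2610.08404, 2026.

[2] M. Darouach. Complements to full order observer design for linear systems with unknown inputs. *Applied Mathematics Letters*, 22, 2009.

[3] G. Disarò and M. E. Valcher. On the equivalence of model-based and data-driven approaches to the design of unknown-input observers. arXiv:2311.00673, 2023.

[4] G. Disarò and M. E. Valcher. Behaviors, trajectories and data: A novel perspective on the design of unknown-input observers. arXiv:2407.18833, 2024.

[5] M. L. J. Hautus. Stabilization, controllability and observability of linear autonomous systems. *Indagationes Mathematicae*, 32, 1970.

[6] M. L. J. Hautus. Strong detectability and observers. *Linear Algebra and its Applications*, 50, 1983.

[7] J. Trumpf, H. L. Trentelman, and J. C. Willems. Internal model principles for observers. *IEEE Transactions on Automatic Control*, 59(7), 2014.

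[8] M. S. Turan and G. Ferrari-Trecate. Data-driven unknown-input observers and state estimation. *IEEE Control Systems Letters*, 6, 2022. arXiv:2105.09626.

[9] M. E. Valcher and J. C. Willems. Observer synthesis in the behavioral approach. *IEEE Transactions on Automatic Control*, 44(12), 1999.

[10] Y. Zhang, Y. Wang, K. Huang, Z. Sun, and T. Fernando. Data-driven observers design for descriptor systems. arXiv:2604.11345, 2026.
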